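# A Randomized Õ(m^ω B) Algorithm for the Two Stage Interval Time Minimizing Transportation Problem with Integer Quantities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Two Stage Interval Time Minimizing Transportation Problem with $m$ sources and $n$ destinations is considered for integer availabilities and demands and arbitrary shipment times. Existing methods solve up to order $mn$ transportation subproblems, which takes $\tilde O(m^2n^2)$ time even with near-linear flow algorithms. It is shown that an optimal schedule and all efficient pairs of stage times can be found, with high probability, in $\tilde O(\min\{m^\omega B,\ n^\omega A\})$ time. Here $B$ is the total demand, $A$ is the total maximum availability, and $\omega$ is an exponent of matrix multiplication, such as $2.372$. The bound is pseudo-polynomial. For $m\le n$ it improves on $\tilde O(m^2n^2)$ by a polynomial factor whenever the average demand is at most $n^{0.62}$. Reductions from 4-Clique and Hitting Set give conditional limits on further improvement.

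**Keywords:** Time Minimizing Transportation Problem, Combinatorial Optimization, Polynomial Matrices, Fine-Grained Complexity.

## Introduction

In the time minimizing transportation problem (TMTP), a product travels in parallel from sources $I=\{1,\dots,m\}$ to destinations $J=\{1,\dots,n\}$. If route $(i,j)$ takes time $t_{ij}\ge0$, the duration of a shipment $X=(x_{ij})$ is

$$T(X)=\max\{t_{ij}:x_{ij}>0\},\qquad T(0)=0.$$

The Two Stage Interval TMTP is due to Sonia, Malhotra and Puri (2004). Source $i$ must send $a_i$ units in Stage-I and may send up to $a_i'-a_i$ more in Stage-II. Destination $j$ must receive $b_j$ units in all, and the sum of the two durations is minimized. Their main result is an exact algorithm that solves at most $4(s-r)-2$ cost minimizing transportation problems. Here $s\le mn$ counts the distinct route times, and $r$ is the position among them of the single stage optimum.

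The same problem was revisited by Sharma, Dahiya and Verma (2008). Later work on related models tests each choice of time limits by a maximum flow (Xie and Li, 2022), (Zhou and Xie, 2026), (Paladugu and Khurana, 2026). For the present problem $O(s)$ such tests suffice. With the near-linear flow algorithm of Wice (2026), this gives $\tilde O(m^2n^2)$ time for integer data. Throughout, $\tilde O$ hides factors polylogarithmic in the dimensions and quantities.

A second bound can be assembled from known tools. Put $A=\sum a_i'$ and $B=\sum b_j$. Splitting all quantities into units and using dynamic matrix algorithms with look-ahead (Sankowski and Mucha, 2010), (van den Brand, Nanongkai and Saranurak, 2019) leads to $\tilde O(mBA^{\omega-1})$ time. Algebraic algorithms for a single $b$-matching likewise use matrices whose order is the total quantity (Gabow and Sankowski, 2013).

The main result of this paper, Theorem 7, is a Monte Carlo algorithm for integer quantities with running time

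$$\tilde O\big(\min\{m^\omega B,\ n^\omega A\}\big).$$

A capacity is represented by the degree of a polynomial, so the order of the matrices does not grow with the quantities. Table 1 gives three comparisons for $\omega=2.372$, omitting factors $n^{o(1)}$. When $A=O(m)$, the bound $\tilde O(m^\omega B)$ coincides with the splitting bound, and no gain over it is claimed.

| Instances | Better of the two earlier bounds | Theorem 7 |
|---|---|---|
| $m=n^{o(1)}$, $A=O(n)$ | $n^{2}$ | $n$ |
| $m=\sqrt n$, $A=O(n)$ | $n^{2.872}$ | $n^{2.186}$ |
| $m=n$, $A$ and $B$ of order $n^{5/4}$ | $n^{3.965}$ | $n^{3.622}$ |

Table 1

Two reductions indicate how much room remains. By Theorem 10, solving $n\times n$ instances with unit demands in $O(n^{3-\varepsilon})$ time would give a truly subcubic algorithm for 4-Clique. By Theorem 11, the linear dependence on $B$ cannot be polynomially improved for few sources and $B$ up to about $n^2$, unless the Hitting Set conjecture fails.

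The next section develops the theory. It is followed by the algorithm, a numerical illustration and concluding remarks.

## Theoretical Development

### Mathematical Formulation

The quantities are integers with $0\le a_i<a_i'$, $b_j\ge1$ and $\sum a_i<B<A$. The times $t_{ij}$ are only compared and added, at unit cost. The problem is

$$\min\ T(Y)+T(Z)\tag{P}$$

over $Y,Z\ge0$ satisfying

$$\sum_j y_{ij}=a_i,\qquad \sum_j z_{ij}\le a_i'-a_i,\qquad \sum_i(y_{ij}+z_{ij})=b_j .$$

A pair $(\alpha,\beta)$ is *attainable* if some feasible schedule has $T(Y)\le\alpha$ and $T(Z)\le\beta$. The componentwise minimal attainable pairs are called *efficient*.

A *system* consists of $k$ bins with integer capacities $c_i\ge0$ and a set of units, each unit $p$ having a set $N(p)$ of admissible bins. A *placement* puts some of the units into admissible bins within the capacities. Let $\nu(Q)$ be the largest number of units of a set $Q$ that can be placed.

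A pair $(\alpha,\beta)$ defines a system with $k$ bins and $U$ units in either of two ways.

* **Demand form**, with $(k,U)=(2m,B)$. Source $i$ has a Stage-I bin of capacity $a_i$ and a Stage-II bin of capacity $a_i'-a_i$. Destination $j$ has $b_j$ units. For these units the first bin is admissible if $t_{ij}\le\alpha$, and the second if $t_{ij}\le\beta$.
* **Supply form**, with $(k,U)=(n,A)$. Destination $j$ is a bin of capacity $b_j$. Source $i$ has $a_i$ units with admissible set $\{j:t_{ij}\le\alpha\}$, and $a_i'-a_i$ units with admissible set $\{j:t_{ij}\le\beta\}$.

In both forms a placement describes an integral partial delivery, so the largest placements have the same size $F(\alpha,\beta)$. Taking $\beta=-1$ closes Stage-II.

The first theorem uses the standard idea of searching for augmenting paths on the small side of a bipartite network (Ahuja, Orlin, Stein and Tarjan, 1994). The second is a form of the theorem of Mendelsohn and Dulmage (1958).

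**Theorem 1** Any placement in a system with $k$ bins and $U$ units can be turned into a maximum one in $O(k^2U)$ time, so that placed units remain placed and no bin loses load. A maximum placement can be maintained in $O(k^2)$ time per insertion or deletion of a unit.

*Proof* Keep the unplaced units in an extra bin $0$. For each pair $(i,l)$ keep a doubly linked list of the units in bin $i$ for which $l$ is admissible, and draw an arc $i\to l$ if the list is non-empty. By the augmenting path criterion, a placement fails to be maximum exactly when a path leads from $0$ to a bin with spare capacity.

A simple such path is found in $O(k^2)$ time. Moving one unit along each of its arcs costs $O(k)$ list operations per arc. This places one more unit and lowers no load. At most $U$ augmentations are needed from any starting placement, and at most one after an insertion or deletion. ■

**Theorem 2** For $\alpha,\beta\ge0$, the pair $(\alpha,\beta)$ is attainable if and only if $F(\alpha,-1)=\sum a_i$ and $F(\alpha,\beta)=B$. A corresponding schedule can then be found in $O(k^2U)$ time.

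*Proof* Necessity follows from the integrality of maximum flows. For sufficiency, compute a maximum placement for $(\alpha,-1)$, which ships every $a_i$. Extend it by Theorem 1 to a maximum placement for $(\alpha,\beta)$. In either form Stage-I still ships every $a_i$, and all demand is now met. ■

### Solution Strategy

The aim is to compute $\nu$ along a long, known sequence of insertions and deletions without maintaining a placement.

Fix a finite field and a constant $\omega>2$ such that $k\times k$ matrices over this field can be multiplied by a bilinear algorithm in $O(k^\omega)$ operations. The value $2.372$ is admissible (Alman et al., 2025), and any better exponent may be substituted. All computations take place in an extension $\mathbb F$ of this field.

Give the units $p$ of a set $P$ distinct points $\xi_p\in\mathbb F$. A *representation of width $k$* on $P$ is a pair $(c,R)$, where $c\in\mathbb Z_{\ge0}^k$ and $R=(r_{ip})$ is a matrix with columns $r_p\in\mathbb F^k$. For $Q\subseteq P$, let $\operatorname{rk}_{c,R}(Q)$ be the rank of the matrix with rows

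$$M(i,d)=\big(r_{ip}\,\xi_p^{\,d}\big)_{p\in Q},\qquad 1\le i\le k,\quad 0\le d<c_i .\tag{1}$$

This matrix is never written out. The next theorem adapts the classical random matrix test for matchings (Lovász, 1979).

**Theorem 3** Let $c$ be the capacities of a system. Choose $r_{ip}$ independently and uniformly in $\mathbb F$ for $i\in N(p)$, and put $r_{ip}=0$ otherwise. For each $Q$, $\operatorname{rk}_{c,R}(Q)\le\nu(Q)$, with equality with probability at least $1-|Q|/|\mathbb F|$.

*Proof* A non-zero minor of (1) has a non-zero term in its expansion. This term matches its columns $p$ to distinct rows $(i,d)$ with $i\in N(p)$, and so gives a placement. This proves the inequality.

Now take a maximum placement of $Q$, with loads $\ell_i$. Consider the minor whose columns are the placed units and whose rows are the $(i,d)$ with $d<\ell_i$. Set $r_{ip}=1$ if $p$ is placed in $i$, and $r_{ip}=0$ otherwise. Up to sign, the minor becomes a product of Vandermonde determinants on distinct points. It is therefore a non-zero polynomial of degree at most $|Q|$ in the random entries, and the Schwartz–Zippel lemma applies. ■

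For a row vector $f\in\mathbb F[x]^k$, put $\deg_c f=\max_i(\deg f_i-c_i)$, where $\deg0=-\infty$. Define

$$V_c=\{f:\deg_cf<0\},\qquad L_Q=\{f:f(\xi_p)\,r_p=0\text{ for all }p\in Q\}.$$

The coefficient vectors of the elements of $V_c\cap L_Q$ form the left kernel of (1). Hence

$$\operatorname{rk}_{c,R}(Q)=\sum_ic_i-\dim(V_c\cap L_Q).\tag{2}$$

The following published result is used. It is Theorem 1.3 together with Lemma 2.1 of Jeannerod, Neiger, Schost and Villard (2016), for a diagonal Jordan matrix and the shift $-c$.

**Popov bases.** For $S\subseteq P$, one can compute in $\tilde O(k^{\omega-1}(|S|+k))$ field operations a $k\times k$ polynomial matrix $W$ whose rows are a basis of the $\mathbb F[x]$-module $L_S$. Its diagonal entries are monic, of degrees $\delta_i$, and

(i) every entry of column $i$ has degree at most $\delta_i$, and $\sum\delta_i\le|S|$;

(ii) $\deg W_{il}-c_l\le\delta_i-c_i$ for all $i,l$, with strict inequality if $l>i$.

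Property (ii) gives the usual degree formula

$$\deg_c(gW)=\max_i\,(\deg g_i+\delta_i-c_i).\tag{3}$$

Indeed, "$\le$" is immediate. If $g\ne0$ and $i$ is the largest index attaining the maximum, then $g_iW_{ii}$ has strictly larger degree than every other term of $(gW)_i$, which gives equality.

The next two theorems show how to absorb units that stay present and then shrink what remains. The passage to residual columns in the first is familiar from interpolation algorithms (Beckermann and Labahn, 1994), (Jeannerod et al., 2016).

**Theorem 4** Let $(c,R)$ have width $k$ on $P$, and let $S\subseteq P$. In $\tilde O(k^{\omega-1}(|P|+k))$ operations one can compute $\operatorname{rk}_{c,R}(S)$ and a representation $(c',R')$ of width $k$ such that

$$\operatorname{rk}_{c,R}(S\cup Q)=\operatorname{rk}_{c,R}(S)+\operatorname{rk}_{c',R'}(Q)\qquad\text{for all }Q\subseteq P\setminus S.$$

*Proof* Compute $W$ for $S$, and put

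$$c_i'=\max\{c_i-\delta_i,0\},\qquad r_p'=W(\xi_p)\,r_p .$$

By (3), $g\mapsto gW$ is an isomorphism from $V_{c'}$ onto $V_c\cap L_S$. So (2) gives $\operatorname{rk}_{c,R}(S)=\sum c_i-\sum c_i'$. Since $(gW)(\xi_p)r_p=g(\xi_p)r_p'$, the same map takes $V_{c'}\cap L_Q'$ onto $V_c\cap L_{S\cup Q}$, where $L'_Q$ is formed from $R'$. Applying (2) to both representations proves the identity.

It remains to compute $R'$ when $P\neq\emptyset$. Let $D=\lceil|P|/k\rceil$. Write column $i$ of $W$ as $\sum_e x^{eD}W^{(i,e)}$, where $0\le e\le\lfloor\delta_i/D\rfloor$ and each piece has degree less than $D$. By (i) there are at most $2k$ pieces. Let $\overline W$ have these pieces as its columns, and let $\bar r_p$ have the entries $\xi_p^{eD}r_{ip}$. Then $r_p'=\overline W(\xi_p)\bar r_p$.

Split $P$ into at most $k$ groups of at most $D$ units. For each group, interpolate a polynomial column of degree less than $D$ that takes the value $\bar r_p$ at each point $\xi_p$ of the group. Multiply $\overline W$ by the matrix of these columns, and evaluate each resulting column at the points of its group. This yields every $r'_p$.

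With fast polynomial arithmetic, the product costs $\tilde O(k^\omega D)$ and the other steps cost $\tilde O(k^2D)$. Finally, $kD\le|P|+k$. ■

**Theorem 5** Within the same bound, a representation of width $k$ on $P$ can be replaced by one of width at most $\min\{k,|P|\}$ with the same rank function.

*Proof* Compute $W$ for $S=P$. Order the rows $M(i,d)$ of (1), taken for $Q=P$, by increasing $d-c_i$, breaking ties by increasing $i$.

Suppose $\delta_i\le d<c_i$. Row $i$ of $W$, multiplied by $x^{d-\delta_i}$, lies in $V_c\cap L_P$. By (ii), the resulting linear relation expresses $M(i,d)$ through earlier rows. By induction, the rows with $d<\min\{c_i,\delta_i\}$ span the whole row space.

Thus $c_i$ may be replaced by $\min\{c_i,\delta_i\}$ without changing the rank of any set of columns. Delete the indices for which this number is zero. By (i), at most $|P|$ indices remain. ■

**Theorem 6** Let $Q_0=\emptyset,Q_1,\dots,Q_K$ be given by a list of single insertions and deletions. Let $(c,R)$ have width $k$ on their union. All the ranks $\operatorname{rk}_{c,R}(Q_t)$ can be computed in $\tilde O(k^{\omega-1}(K+k))$ operations.

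*Proof* Write $\operatorname{rk}$ for $\operatorname{rk}_{c,R}$. For an interval $\Lambda$ of indices put

$$S_\Lambda=\bigcap_{t\in\Lambda}Q_t,\qquad P_\Lambda=\Big(\bigcup_{t\in\Lambda}Q_t\Big)\setminus S_\Lambda .$$

Every unit of $P_\Lambda$ is inserted or deleted inside $\Lambda$, so $|P_\Lambda|<|\Lambda|$.

Halve the intervals recursively. For each $\Lambda$ we compute $\operatorname{rk}(S_\Lambda)$ and a representation on $P_\Lambda$, of width at most $\min\{k,|\Lambda|\}$, whose rank function is

$$Q\mapsto\operatorname{rk}(S_\Lambda\cup Q)-\operatorname{rk}(S_\Lambda).$$

For the whole range, $S_\Lambda=\emptyset$ and Theorem 5 supplies the representation.

If $\Lambda'$ is a half of $\Lambda$, then $S_\Lambda\subseteq S_{\Lambda'}$, and $S_{\Lambda'}\setminus S_\Lambda$ and $P_{\Lambda'}$ are disjoint subsets of $P_\Lambda$. Apply Theorem 4 to the first subset, keep only the columns of the second, and apply Theorem 5. This gives the data for $\Lambda'$ in $\tilde O(k^{\omega-1}|\Lambda|)$ operations. A representation of width zero has rank zero and needs no algebra.

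There are $O(\log K)$ levels, and the intervals of a level are disjoint, which gives the bound. For $\Lambda=\{t\}$ we have $S_\Lambda=Q_t$. ■

### Procedure

Theorem 6 needs its sequence in advance, whereas an iterative search chooses each subproblem from the answer to the last. We therefore run the bisections for all Stage-I times side by side.

Let $\tau_0<\dots<\tau_{s-1}$ be the distinct route times, with $0$ included if every $a_i$ is zero. Both durations of every feasible schedule occur in this list. Let $u_0$ be the least $u$ with $F(\tau_u,-1)=\sum a_i$. It exists because $\sum a_i<B$. For $u\ge u_0$ put

$$h(u)=\min\{v:F(\tau_u,\tau_v)=B\}.$$

This is defined because, with all routes open, Stage-II can complete any Stage-I shipment. The function $h$ is non-increasing. By Theorem 2, the efficient pairs are the pairs $(\tau_u,\tau_{h(u)})$ with $u=u_0$ or $h(u)<h(u-1)$.

Start with $g(u)=0$. For $e=\lceil\log_2s\rceil-1,\dots,0$, perform the following *round*. For every $u\ge u_0$ put

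$$v(u)=\min\{g(u)+2^e-1,\ s-1\},\tag{4}$$

and add $2^e$ to $g(u)$ if $F(\tau_u,\tau_{v(u)})<B$.

**Theorem 7** For integer quantities, all efficient pairs and an optimal schedule of (P) can be computed in

$$\tilde O\big(\min\{m^\omega B,\ n^\omega A\}\big)$$

time, with error probability at most $1/A$. They can be computed deterministically, without matrix multiplication, in $\tilde O(\min\{m^3B,\ n^3A\})$ time.

*Proof* Suppose first that all tests are answered correctly. We claim that before round $e$,

$$g(u)=2^{e+1}\lfloor h(u)/2^{e+1}\rfloor .$$

This holds initially. Round $e$ increases $g(u)$ exactly when $h(u)\ge g(u)+2^e$, so the claim persists, and $g=h$ at the end. In particular, $g$ and $v$ are non-increasing in every round.

Fix a round and one of the two forms, and let $u$ increase. The Stage-I limit rises and the Stage-II limit never rises. So each bin enters or leaves the admissible set of a given unit at most once, and this set changes at most $k$ times.

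Insert the $U$ units belonging to $u_0$. Whenever the admissible set of a unit changes, delete it and insert a new unit with the new set. The resulting list has length $K\le(2k+1)U$, and every value $F(\tau_u,\tau_{v(u)})$ equals $\nu(Q_t)$ at a known position $t$. After the routes are sorted, the list and the admissible sets can be written down in $O(k^2U)$ time, since $mn\le kU$.

Choose $\mathbb F$ with $A^6\le|\mathbb F|=O(A^6)$. Since $m,n,U\le A$, there are enough distinct points, and a field operation costs $\tilde O(1)$. With fresh random entries, Theorems 3 and 6 answer all tests of the round in $\tilde O(k^\omega U)$ time.

There are at most $s\lceil\log_2s\rceil\le A^4$ tests in all. Given that the earlier rounds were correct, each test errs with probability at most $A^{-5}$. The total error probability is therefore at most $1/A$. If $g$ ever fails to be non-increasing or exceeds $s-1$, an error has occurred and we stop, so the time bound always holds.

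The index $u_0$ is found by bisection using Theorem 1. An efficient pair of least sum is optimal, and Theorem 2 gives its schedule. These steps take $\tilde O(k^2U)$ time. Choosing the cheaper form proves the first bound.

For the second bound, process each list by Theorem 1, in $O(k^2K)=O(k^3U)$ time. ■

### Limits of Further Improvement

A *timed problem* has instants $1,\dots,H$. Each source has a positive integer capacity and is labelled *rising* or *falling*. Each destination has a positive integer demand and an interval of instants during which it is *active*. Some routes exist, each with a date $\theta\in\{1,\dots,H\}$.

A route from a rising source is open at the instants $t\ge\theta$, and a route from a falling source at the instants $t\le\theta$. With either label a route can be made *permanent*, that is, always open. The question is whether, at some instant, all active destinations can be served over open routes within the capacities.

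**Theorem 8** Consider a timed problem with $m$ sources, $n$ destinations, total demand $B_0$ and total rising capacity $C_0$. In $O(mn)$ time one can construct an instance of (P) with $m+2$ sources, $n+1$ destinations and $B=2B_0+C_0$, whose optimal value is at most $2H$ exactly when the answer is yes.

*Proof* Add a rising source $\sigma$ of capacity $B_0$ and a falling source $\varphi$ of capacity $2B_0+C_0$. A destination active on $[l,l']$ gets a route from $\varphi$ dated $l-1$ if $l>1$, and a route from $\sigma$ dated $l'+1$ if $l'<H$. One of these routes is open exactly when the destination is inactive. Add a destination of demand $B_0+C_0$, with permanent routes from $\varphi$ and from all rising sources.

A source of capacity $c$ gets the interval $[c,c+1]$ if it is rising, and $[0,c]$ if it is falling. Then $\sum a_i<B<A$. A route dated $\theta$ gets the time $H+\theta$ if its source is rising, and $H-\theta$ otherwise. Missing routes get the time $2H+1$.

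Suppose the answer is yes at instant $t$. Serve the inactive destinations from $\sigma$ or $\varphi$. Send all unused rising capacity to the new destination, and complete its demand from $\varphi$. Let the rising sources ship in Stage-I and the falling ones in Stage-II. The durations are at most $H+t$ and $H-t$.

Conversely, a schedule of value at most $2H$ uses no missing route. Stage-I is non-empty and uses only rising sources, so its duration is $H+t$ for some instant $t$. Stage-II takes at most $H-t$, so it uses only falling sources, over routes with $\theta\ge t$. Thus all capacities are respected and all routes used are open at $t$. The original destinations active at $t$ receive nothing from $\sigma$ or $\varphi$, so the answer is yes. ■

A route changes state only once. The reduction from 4-Clique needs many switches that change state often, and these are constructed next.

In a *timed digraph*, vertices are labelled rising or falling, and a dated arc is open according to the label of its head. Suppose each element $z$ of a set of *terminals* has a set $S_z$ of instants. A *filter* for these sets is an acyclic timed digraph with distinct vertices $z^{\rm in}$ and $z^{\rm out}$ for every terminal $z$. No arc enters $z^{\rm in}$ or leaves $z^{\rm out}$. At instant $t$, an open path leads from $z^{\rm in}$ to $y^{\rm out}$ if and only if $y=z$ and $t\in S_z$.

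The construction uses lattice points on a sphere, as in Behrend (1946). Its pattern of computing and then undoing a shift resembles catalytic branching programs (Potechin, 2017).

**Theorem 9** Fix an integer $e\ge1$, and let $\lambda=\lceil N^{1/e}\rceil$. Suppose there are at most $N$ terminals, and the instants are divided into at most $N$ intervals, called *slots*. Suppose each $S_z$ meets each slot in a union of at most $\lambda$ given intervals. Then a filter with $O(N^{1+2/e})$ vertices can be built in $\tilde O(N^{2+4/e})$ time.

*Proof* Put $d=5e^2+2$ and $q=\lceil(dN)^{1/(d-2)}\rceil$. We show by induction on $j\le e$ that $f_j=O(\lambda Nq^{5j})$ vertices suffice when there are at most $\min\{N,\lambda^j\}$ slots. As $q^{5e}=O(N^{1/e})$, the case $j=e$ gives the stated size.

For $j=0$, each $S_z$ consists of at most $\lambda$ intervals. For each interval $[l,l']$, join $z^{\rm in}$ to a new rising vertex by an arc dated $l$. Join that vertex to the falling vertex $z^{\rm out}$ by an arc dated $l'$.

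Let $j\ge1$. The points of $\{0,\dots,q-1\}^d$ have at most $dq^2$ different squared norms, so at least $N$ of them have a common norm. Name the slots by distinct such points, and write $w=w(t)$ for the slot containing $t$. Name the terminals by any distinct points of the same cube. Let

$$\Omega=\{0,\dots,3q\}^d\times\{0,\dots,dq^2\},\qquad|\Omega|=O(Nq^4).$$

*Controlled moves.* Fix a coordinate $i$ and partial maps $\pi_0,\dots,\pi_{q-1}$ from $\Omega$ to $\Omega$. We can join two copies of $\Omega$ so that, at instant $t$, a state $\zeta$ of the first reaches only the state $\pi_{w_i}(\zeta)$ of the second, or no state if this is undefined.

To do so, note that for each $u$ the set $\{t:w_i(t)=u\}$ is a union of slots. After consecutive slots are merged $\lambda$ at a time, the induction hypothesis applies to this set. So $\lceil|\Omega|/N\rceil$ parallel filters pass every element of $\Omega$ exactly when $w_i=u$. Add permanent arcs from $\zeta$ to its input, and from its output to $\pi_u(\zeta)$. Over all $u$, this takes $O(q^5f_{j-1})$ vertices.

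*The filter.* Join $z^{\rm in}$ permanently to the state $(z,0)$ in a first copy of $\Omega$. Then place three parts in series.

1. For $i=1,\dots,d$, apply the controlled move $(y,r)\mapsto(y,r+w_iy_i)$.
2. Add a rising layer $\Omega\times\{1,\dots,\lambda\}$ and then a falling layer $\Omega$. Let $[l,l']$ be the $\mu$-th interval of $S_z$ in slot $v$. For all such $z,v,\mu$ and all $r$, add the arcs
$$(z,r)\to(z+v,r,\mu)\to(z+2v,r),$$
dated $l$ and $l'$ respectively.
3. For $i=1,\dots,d$, apply the controlled move that subtracts $2w_i$ from $y_i$, and then subtracts $w_i$ times the new $y_i$ from $r$.

A move is undefined if it leaves $\Omega$. Finally, join the state $(z,0)$ of the last layer permanently to $z^{\rm out}$.

An open path from $z^{\rm in}$ leaves part 1 at $(z,\langle w,z\rangle)$. In part 2 it takes the first arc of some triple $(z,v,\mu)$ and the second arc of some triple $(z',v',\mu)$, where $z'+v'=z+v$. If it passes part 3, it ends with $y=z+v+v'-2w$ and

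$$r=2\|w\|^2-\langle w,v\rangle-\langle w,v'\rangle=\tfrac12\big(\|w-v\|^2+\|w-v'\|^2\big),$$

because the three norms are equal. Reaching an output requires $r=0$. Then $v=v'=w$ and $y=z'=z$. Both arcs belong to the same interval, and both are open, so $t\in S_z$.

Conversely, if $t\in S_z$, take $v=v'=w$ and the interval containing $t$. This path is open, stays within $\Omega$ and reaches $z^{\rm out}$.

The size is $O(q^5f_{j-1}+\lambda Nq^4)$, which completes the induction. The construction is explicit, and its time is at most quadratic in the bound on the number of vertices, up to logarithmic factors. ■

The chain of filters in the next proof follows the lower bound of Jin and Xu (2022) for dynamic reachability, where arcs may be switched freely.

**Theorem 10** Fix $\kappa\ge1$ and $c\ge\kappa+1$. Suppose instances of (P) with unit demands, $m\le M$ and $n\le M^\kappa$ can be solved in $O(M^c)$ time. Then for every $\varepsilon>0$, a 4-clique in a graph with $L$ vertices can be detected in $O(L^{4c/(\kappa+3)+\varepsilon})$ time. The reduction uses no matrix multiplication.

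*Proof* Let $N=\lceil L^{4/(\kappa+3)}\rceil$. Split the vertices into groups of size $N$, adding isolated vertices if necessary. There are $G=O(N^{\kappa-1})$ ordered quadruples $(V_1,V_2,V_3,V_4)$ of groups, repetitions allowed.

For one quadruple, take the pairs $(v_1,v_2)\in V_1\times V_2$ as instants, with one slot for each $v_1$. Take four filters with terminal sets $V_2,V_3,V_4,V_2$, in this order. The first and last pass $z$ when $z=v_2$ and $z$ is adjacent to $v_1$. The middle two pass $z$ when $z$ is adjacent to $v_1$. Theorem 9 applies to all four.

Join an output of one filter permanently to an input of the next when the two graph vertices are adjacent. Join a start vertex permanently to all inputs of the first filter, and all outputs of the last to an end vertex. At instant $(v_1,v_2)$, an open path leads from start to end exactly when some $v_3\in V_3$ and $v_4\in V_4$ complete a 4-clique.

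By adding isolated vertices, give all $G$ digraphs the same labelled vertex set, of size $M_0=O(N^{1+2/e})$, with the same start and end. Lay their ranges of instants one after another, shifting the dates accordingly.

Now form a timed problem. Every vertex other than the start gives one source of capacity one, with the label of that vertex. For each digraph, every vertex $x$ other than the end gives a unit destination, active during the range of that digraph. It has a permanent route from source $x$, if this source exists. For each arc $(x,y)$ it has a route from source $y$ with the date of the arc.

If there is an open path from start to end, serve each vertex on it from its successor and every other vertex from itself. Conversely, a complete service is an injection from destinations to sources. Iterate it from the start, which has no preimage. No vertex repeats, so the iteration follows open arcs until it reaches the end. Thus the answer is yes exactly when the graph has a 4-clique.

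Apply Theorem 8 and split its extra destination into unit ones. Then $m=O(M_0)$ and $n=O(GM_0)$, so some $M=O(N^{1+2/e})$ satisfies $m\le M$ and $n\le M^\kappa$. The construction takes $\tilde O(M^{\kappa+1})$ time, so the total time is $\tilde O(N^{c(1+2/e)})$. Take $e$ large enough. ■

**Remark** For $\kappa=1$, Theorem 7 gives the exponent $\omega+1$. An exponent below 3 would give a truly subcubic algorithm for 4-Clique. If no such algorithm exists and $\omega$ can be taken arbitrarily close to 2, then 3 is the exact exponent for these instances. For every $\kappa$, the deterministic bound has the exponent $\kappa+3$. This is optimal among combinatorial algorithms, under the hypothesis that such algorithms need $L^{4-o(1)}$ time for 4-Clique.

In the Hitting Set problem, two lists of $N$ subsets of a $d$-element set are given. One asks whether some set of the first list meets every set of the second. The conjecture of Abboud, Vassilevska Williams and Wang (2016) excludes time $d^{O(1)}N^{2-\varepsilon}$ for every $\varepsilon>0$.

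**Theorem 11** Let $0<\varepsilon<\gamma\le1$. If instances of (P) with $B\le4mn^{1+\gamma}$ can be solved in $m^{O(1)}n^{1+\gamma-\varepsilon}$ time, then Hitting Set can be solved in $d^{O(1)}N^{2-\varepsilon}$ time.

*Proof* Let $X_1,\dots,X_N$ be the first list. By adding an unused element, assume $|X_t|<d$ for all $t$. Put $C=\lceil N^\gamma\rceil$, and split the second list into $O(N^{1-\gamma})$ blocks of at most $C$ sets.

For each block form a timed problem with $H=N$ and only permanent routes. Each element is a falling source of capacity $C$. Each set of the block is a unit destination, always active, with routes from its elements. Each $X_t$ gives a destination of demand $C(d-|X_t|)$, active only at $t$, with routes from the elements outside $X_t$.

At instant $t$ this last destination exhausts every source outside $X_t$. The block can then be served exactly when each of its sets meets $X_t$.

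Theorem 8 gives an instance with $m=d+2$, $N\le n=O(N)$ and $B\le2(NCd+C)\le4mn^{1+\gamma}$. Solving one instance for each block takes $d^{O(1)}N^{2-\varepsilon}$ time. ■

## Algorithm

**Step 1** Choose the form with the smaller value of $k^\omega U$. Sort the route times and find $u_0$ by bisection. Put $g(u)=0$ for $u\ge u_0$, and $e=\lceil\log_2s\rceil-1$.

**Step 2** If $e<0$, go to Step 5. Otherwise form the indices (4) and the list of insertions and deletions described in the proof of Theorem 7.

**Step 3** Draw a representation as in Theorem 3, and compute all ranks along the list by Theorem 6.

**Step 4** Add $2^e$ to $g(u)$ wherever the rank belonging to $u$ is less than $B$. If $g$ is not non-increasing or exceeds $s-1$, report failure. Otherwise lower $e$ by one and return to Step 2.

**Step 5** List the pairs $(\tau_u,\tau_{g(u)})$ with $u=u_0$ or $g(u)<g(u-1)$. Select one of least sum, and construct its schedule by Theorem 2.

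## Numerical Illustration

The rounds are illustrated on the instance of Sonia, Malhotra and Puri (2004), shown in Table 2.

| | $D_1$ | $D_2$ | $D_3$ | $D_4$ | $D_5$ | $D_6$ | $a_i$ | $a_i'$ |
|---|---|---|---|---|---|---|---|---|
| $S_1$ | 26 | 23 | 59 | 38 | 19 | 20 | 6 | 8 |
| $S_2$ | 40 | 48 | 20 | 19 | 23 | 59 | 15 | 29 |
| $S_3$ | 26 | 38 | 48 | 20 | 19 | 40 | 12 | 18 |
| $b_j$ | 6 | 9 | 3 | 14 | 10 | 5 | | |

Table 2

Here $B=47$, $s=8$ and $\tau_{u_0}=23$. Table 3 gives the Stage-II limits tested in the three rounds. A star marks $F<47$. One application of Theorem 6 answers a whole round.

| Stage-I limit | 23 | 26 | 38 | 40 | 48 | 59 |
|---|---|---|---|---|---|---|
| $e=2$ | 26* | 26* | 26 | 26 | 26 | 26 |
| $e=1$ | 40 | 40 | 20 | 20 | 20 | 20 |
| $e=0$ | 38* | 38 | 19* | 19 | 19 | 19 |
| $\tau_{h(u)}$ | 40 | 38 | 20 | 19 | 19 | 19 |

Table 3

The stars can be checked directly. Destinations $D_1,D_2,D_6$ need 20 units. At most 14 can reach them at $(23,26)$ or $(23,38)$, and at most 18 at $(38,19)$. At $(26,26)$, destinations $D_2,D_6$ need 14 units and can receive at most 8.

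The efficient pairs are $(23,40)$, $(26,38)$, $(38,20)$ and $(40,19)$. The optimal value is 58, in agreement with the earlier solution.

## Concluding Remarks

a. For integer quantities, the sequence of up to order $mn$ transportation subproblems has been replaced by $\lceil\log_2s\rceil$ algebraic rounds and $O(\log s)$ elementary flow computations. The bound $\tilde O(m^\omega B)$ depends on the availabilities only through their logarithms.

b. The method is not strongly polynomial. When both $m^\omega B$ and $n^\omega A$ exceed $m^2n^2$, repeated maximum flows remain preferable, and no improvement is proved here. Theorem 11 with $\gamma=1$ shows that, under the Hitting Set conjecture, time $m^{O(1)}n^{2-\varepsilon}$ cannot be achieved for all polynomially bounded data.

c. The results are asymptotic, and no computational study has been made. It remains open whether the bound $\tilde O(m^\omega B)$ can be attained deterministically, or with capacities on the routes.
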